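# OPTIMAL PER-CLAIM REINSURANCE UNDER THE VaR OF A COMPOUND POISSON PORTFOLIO: WHEN ONE LAYER IS ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize the value at risk (VaR), at confidence level $1-\alpha$, of an insurer's total cost when reinsurance applies claim by claim. The portfolio consists of independent compound Poisson lines with finite means and an independent, uninsured normal loss. Premiums follow the expected value principle. We give three conditions under which every optimal treaty is exactly a single layer when ceded and retained losses must increase, and exactly a truncated excess-of-loss treaty when these constraints are dropped and claim distributions are continuous.

(i) The first is explicit: $\alpha\le 1\%$, loadings at most $50\%$, and a bound on the variance of the capped claims.

(ii) The second, for one line with fixed loading $\rho$ and for $\alpha$ sufficiently small, is that the expected number of claims is at most $(1-\varepsilon)\ln(1/\alpha)/[(1+\rho)\ln(1+\rho)-\rho]$. It holds uniformly over claim distributions, and the conclusion fails if $1-\varepsilon$ is replaced by $1+\varepsilon$.

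(iii) The third covers large portfolios of finite-variance claims at fixed $\alpha<1/2$, under a smoothness assumption and apart from one borderline loading. Below that loading the deductible obeys a universal asymptotic formula, and the layer is unlimited if and only if the mean excess function is bounded.

## KEYWORDS

Value at risk; Collective risk model; Excess-of-loss reinsurance; Layer reinsurance; Truncated excess-of-loss reinsurance; Relative retentions.

## 1. INTRODUCTION

Excess-of-loss reinsurance is written on individual claims, whereas solvency capital is a quantile of the annual result of a whole portfolio. A theory of VaR-optimal reinsurance should therefore say which treaty to apply to each claim when VaR is applied to the sum.

For a single loss $X$ the question has been settled. Write $f(X)$ for the ceded part and $R(X)=X-f(X)$ for the retained part. Building on Cai and Tan (2007) and Cai et al. (2008), Chi and Tan (2011) show that under the expected value principle the answer depends on the admissible class. Among increasing convex $f$, one may choose

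$$f(x)=c\,(x-d)_+,\qquad 0\le c\le 1. \tag{1.1}$$

If $f$ and $R$ are only required to increase, one may choose a *layer*

$$f(x)=(x-d)_+-(x-b)_+,\qquad 0\le d\le b\le\infty. \tag{1.2}$$

If the only requirement is that $R$ be increasing and left-continuous, one may choose a *truncated* treaty

$$f(x)=(x-d)_+\,\mathbb I(x\le m),\qquad 0\le d\le m\le\infty. \tag{1.3}$$

The last form also arises in Gajek and Zagrodny (2004) and Kaluszka (2005). The proofs of Chi and Tan rest on the identity $VaR_\alpha(R(X))=R(VaR_\alpha(X))$, which has no counterpart for $R(X_1)+\dots+R(X_N)$.

Aggregation causes no such difficulty for conditional value at risk, or for other criteria that preserve the convex order. That order is closed under independent sums, so unlimited excess-of-loss cover remains optimal; see Denuit and Vermandele (1998) and Cai and Wei (2012). VaR does not preserve the convex order, and the work known to us on VaR or one-period ruin probabilities for several risks modifies the problem in one of four ways.

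- The form of the treaty is fixed and its parameters are optimized (Dickson and Waters (1997), Huseby and Christensen (2020)).
- The aggregate loss is replaced by a normal approximation (Aboagye et al. (2024), Section 5 of Boonen et al. (2025)).
- The VaR of the sum is replaced by a multivariate VaR (Zhu et al. (2014)) or by its worst case over dependence structures (Fadina et al. (2025)).
- The indemnity may depend on all losses jointly (Acciaio et al. (2025), Shyamalkumar and Wang (2026)).

We keep the exact VaR of the sum and do not prescribe the form of the per-claim treaties. Our portfolio has independent compound Poisson lines and an independent normal loss that is not reinsured. Results on the form (1.3) assume continuous claim distributions. There are three contributions.

First, we prove that the forms (1.2) and (1.3) survive aggregation under an explicit condition (Theorem 3.1). It requires $\alpha\le1\%$, loadings of at most $50\%$, and a bound on the variance of the capped claims. Claims of infinite variance are allowed.

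Second, we locate the claim frequency at which this conclusion breaks down. This is the main result. For one line with fixed loading $\rho$, the critical expected number of claims is asymptotic to

$$\lambda^*=\frac{\ln(1/\alpha)}{(1+\rho)\ln(1+\rho)-\rho}\qquad(\alpha\to0). \tag{1.4}$$

Below $(1-\varepsilon)\lambda^*$, the forms (1.2) and (1.3) are exactly optimal whatever the claim distribution and the variance of the normal loss (Theorem 3.2). Above $(1+\varepsilon)\lambda^*$, there are portfolios in which two layers beat both forms (Theorem 3.3). The positive result allows any number of lines, and shows that their deductibles are nearly proportional to $\ln(1+\rho_i)$. In the relative retention problem of de Finetti (1940), this rule is known for the adjustment coefficient (Waters (1979), Centeno and Simões (1991)). Here it is obtained for the VaR itself.

Third, we fix $\alpha<1/2$ and let a portfolio of finite-variance claims grow. Under a smoothness assumption, and apart from one borderline loading, all three forms (1.1)–(1.3) are exactly optimal from some size onwards (Theorem 4.1). We find the asymptotic deductible and determine when the layer has an upper limit.

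Section 2 sets up the model and reduces the problem to a property of the aggregate density. Section 3 establishes that property for arbitrary claim distributions and proves that (1.4) is sharp. Section 4 treats large portfolios, and Section 5 concludes.

## 2. THE PORTFOLIO REINSURANCE MODEL

There are $n$ lines. Line $i$ has a Poisson number $N_i$ of claims, with mean $\lambda_i$. Its claims $X_{i1},X_{i2},\dots$ have distribution $F_i$ on $(0,\infty)$, with finite mean. Put $\nu_i=\lambda_iF_i$. The uninsured loss is $\sigma Z$, where $Z$ is standard normal and $\sigma>0$ unless stated otherwise. It may represent centred attritional claims or an investment result. All these variables are independent. We write $\Phi$ and $\varphi$ for the distribution function and density of $Z$, and use "increasing" in the weak sense.

A *programme* is a vector $f=(f_1,\dots,f_n)$ of ceded loss functions. Let $R_i(x)=x-f_i(x)$ and $k_i=1+\rho_i$, where $\rho_i>0$ is the loading of line $i$. The retained loss and the total cost are

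$$S_f=\sigma Z+\sum_{i=1}^n\sum_{l=1}^{N_i}R_i(X_{il}),\qquad T_f=S_f+\sum_{i=1}^nk_i\int f_i\,d\nu_i .$$

With $VaR_\alpha(Y)=\inf\{y\in\mathbb R:\mathbb P(Y>y)\le\alpha\}$, the problem is

$$\min_{f_1,\dots,f_n\in\mathcal D}VaR_\alpha(T_f), \tag{2.1}$$

where $\mathcal D$ is one of the four classes of Chi and Tan (2011).

**Definition 2.1.** *Let $\mathcal C$ be the set of measurable $f$ with $0\le f(x)\le x$. Its subclasses are*

- *$\mathcal C^1$, where $f$ is increasing and convex;*
- *$\mathcal C^2$, where $f$ and $R$ are increasing;*
- *$\mathcal C^3$, where $R$ is increasing and left-continuous.*

*A treaty $f_i$ is* standard *if it agrees $\nu_i$-almost everywhere with a function of the form (1.1) when $\mathcal D=\mathcal C^1$, (1.2) when $\mathcal D=\mathcal C^2$, and (1.3) when $\mathcal D=\mathcal C^3$ or $\mathcal C$.*

These classes are convex, and $\mathcal C^1\subset\mathcal C^2\subset\mathcal C^3\subset\mathcal C$. **Whenever $\mathcal D=\mathcal C^3$ or $\mathcal C$, we assume that every $F_i$ is continuous.**

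**Lemma 2.1.** *The minimum in (2.1) is attained in each class, and the minima over $\mathcal C^3$ and $\mathcal C$ are equal.*

**Proof.** In $\mathcal C^j$, Helly's theorem gives a minimizing sequence whose retained functions converge pointwise. The limits belong to $\mathcal C^j$, after a change on a countable set if $j=3$. The premiums converge, and the retained losses converge almost surely to a variable with a positive density. Hence the VaRs converge.

Given $f_i\in\mathcal C$, let $q$ be the left-continuous quantile function of $R_i(X_{i1})$, with $q(0)=0$. Then $q(F_i(x))$ is increasing, left-continuous and at most $x$. It gives the retained claims the same law as $R_i$ does, and therefore has the same cost. □

For a given programme, let $G$ and $g$ be the distribution function and density of $S_f$. The density is smooth and positive, and it and its derivatives are bounded. Define

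$$v=VaR_\alpha(S_f),\qquad \psi(r)=\frac{g(v-r)}{g(v)},\qquad H_i(r)=\int_0^r\big(k_i-\psi(y)\big)\,dy .$$

Let $\mu_i$ be the image of $\nu_i$ under $R_i$, restricted to $(0,\infty)$, and put $\mu=\sum_i\mu_i$.

We use the Mecke formula for a Poisson process $\xi$ with intensity $\nu$,

$$\mathbb E\sum_{x\in\xi}u(x,\xi)=\int\mathbb E\,u(x,\xi+\delta_x)\,\nu(dx),$$

and its two-point version (Last and Penrose (2017), Chapter 4). Part (i) below comes from the usual formula for the sensitivity of VaR; compare Gouriéroux et al. (2000) and Tasche (2004).

**Lemma 2.2.** *Let $f$ be optimal in $\mathcal D$, and fix a line $i$.*

*(i) For every retained function $\tilde R$ admissible in $\mathcal D$,*

$$\int\big(k_i-\psi(R_i)\big)(\tilde R-R_i)\,d\nu_i\le0. \tag{2.2}$$

*(ii) If $\mathcal D\ne\mathcal C^1$, then for every bounded increasing $u\ge0$ on $(0,\infty)$,*

$$\int u\psi\,d\mu_i\le k_i\int u\,d\mu_i. \tag{2.3}$$

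*(iii) If $\mathcal D=\mathcal C^3$ or $\mathcal C$, then $R_i(x)$ maximizes $H_i$ over $[0,x]$ for $\nu_i$-almost every $x$.*

**Proof.** We omit the index $i$.

(i) Put $\Delta=\tilde R-R$. Let $G(y,t)$ be the distribution function of the retained loss when $R$ is replaced by $R+t\Delta$. It is continuously differentiable, and the Mecke formula gives

$$\partial_tG(v,0)=-\int\Delta\,g(v-R)\,d\nu.$$

So the quantile has derivative $\int\Delta\,\psi(R)\,d\nu$ at $t=0$, and the premium has derivative $-k\int\Delta\,d\nu$. Optimality makes their sum non-negative.

(ii) If $u$ is increasing and 1-Lipschitz with $u(0)=0$, apply (i) to $\tilde R=R-u(R)$. Scaling and bounded convergence give (2.3) for indicators of upper half-lines. Integration over level sets gives the general case.

(iii) By Lemma 2.1, $f$ is optimal in $\mathcal C$. If the claim fails, there are a rational $r\ge0$, a number $\gamma>0$, and a set of positive measure on which $x\ge r$ and $H(r)\ge H(R(x))+\gamma$. Since $F$ is continuous, this set has subsets $E$ of arbitrarily small measure $t>0$.

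Replace $R$ by $r$ on $E$. Conditioning on the number of claims in $E$ shows that the new distribution function is

$$G(y)+\int_E\big[G(y-r)-G(y-R(x))\big]\nu(dx)+O(t^2),$$

uniformly in $y$. Since $g(v)>0$, the objective changes by

$$-\int_E\big[H(r)-H(R(x))\big]\nu(dx)+O(t^2)\le-\gamma t+O(t^2).$$

This contradicts optimality. □

**Definition 2.2.** *The function $\psi$ has a* single excursion $(d,\bar d)$ above $k$ *if $0<d<\bar d<\infty$, $\psi>k$ on $(d,\bar d)$, $\psi<k$ on $[0,d)\cup(\bar d,\infty)$, and $\psi'(\bar d)<0$.*

**Proposition 2.1.** *Let $f$ be optimal in $\mathcal D$.*

*(i) If $\psi<k_i$ on $[0,\infty)$, then $f_i=0$ almost everywhere.*

*(ii) If $\psi$ has a single excursion $(d_i,\bar d_i)$ above $k_i$, then $f_i$ is standard. In $\mathcal C^2$, $\mathcal C^3$ and $\mathcal C$, its deductible can be taken to be $d_i$. In $\mathcal C^3$ and $\mathcal C$, its truncation point can be taken to be the unique $m_i>d_i$ with $H_i(m_i)=H_i(d_i)$.*

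**Proof.** Part (i) follows from (2.2) with $\tilde R(x)=x$. For (ii) we omit the index $i$.

The function $H$ increases strictly on $[0,d]$, decreases strictly on $[d,\bar d]$, and then increases strictly to infinity. For $x\ne m$, its unique maximizer on $[0,x]$ is $d$ if $d<x<m$, and $x$ otherwise. Lemma 2.2(iii) therefore settles $\mathcal C^3$ and $\mathcal C$.

Let $\mathcal D=\mathcal C^1$ or $\mathcal C^2$, so that $R$ is increasing and 1-Lipschitz. Put $I=\{x:R(x)=\bar d\}$. If $I$ is empty, take $\tilde R(x)=x\wedge d$. The integrand in (2.2) is then non-negative, and it vanishes only where $R=\tilde R$. Thus $f=(x-d)_+$ almost everywhere.

Otherwise $I$ is a closed interval. For $y\in I$ we define a standard retained function $R_y$ through the point $(y,\bar d)$.

- In $\mathcal C^2$, let $R_y(x)=x\wedge d+(x-y+\bar d-d)_+$.
- In $\mathcal C^1$, let $x_d$ be the unique point with $R(x_d)=d$. Let $\ell$ be the line through $(x_d,d)$ and $(y,\bar d)$, and put $R_y(x)=x\wedge\ell(x)$.

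The Lipschitz property in the first case, and concavity of $R$ in the second, give

$$R_y\ge R\text{ on }\{R<d\}\cup\{R>\bar d\},\qquad R_y\le R\text{ on }\{d<R<\bar d\},\qquad R_y=R\text{ on }\{R=d\}.$$

By (2.2), $R=R_y$ almost everywhere outside $I$. If $\nu(I\setminus\{y\})=0$ for some $y\in I$, the proof is finished.

Suppose there is no such $y$. Then $I$ is non-degenerate, and $\nu$ has no mass to its right. Indeed, in $\mathcal C^2$ different functions $R_y$ disagree there, while in $\mathcal C^1$ the interval $I$ is unbounded. Put

$$\Delta_y=R_y\wedge(\bar d+1)-R.$$

This admissible direction vanishes almost everywhere outside $I$. On $I$ it is bounded and has the sign of $x-y$. The continuous function $y\mapsto\int\Delta_y\,d\nu$ is non-negative at the left end of $I$. It is non-positive at the right end, or for large $y$ if $I$ is unbounded. Choose a $y$ at which it vanishes.

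Along $R+t\Delta_y$ the premium is constant and $\partial_tG(v,0)=0$. The Mecke formulas give

$$\partial_t^2G(v,0)=g'(v-\bar d)\int\Delta_y^2\,d\nu+g'(v-2\bar d)\Big(\int\Delta_y\,d\nu\Big)^2>0,$$

because $\psi'(\bar d)<0$. Hence the VaR is strictly smaller for small $t>0$, a contradiction. □

From now on, $d_i$ and $m_i$ denote the parameters in Proposition 2.1. They depend on the line only through $k_i$. Whenever the proposition applies, lines with equal loadings thus have equal deductibles, whatever their claim distributions.

## 3. OPTIMAL REINSURANCE FOR ARBITRARY CLAIM DISTRIBUTIONS

The density of a normal plus a compound Poisson variable can have many modes, so a single excursion is not automatic. We shall deduce it from the optimality condition (2.3). Throughout this section $\mathcal D$ is $\mathcal C^2$, $\mathcal C^3$ or $\mathcal C$.

The next lemma does not use optimality. Part (a) is the exponential family representation behind Tweedie's formula (Efron (2011)). Part (b) combines it with the identity behind the recursion of Panjer (1981).

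**Lemma 3.1.** *Let $J$ be compound Poisson with finite intensity measure $\mu$ on $(0,\infty)$, independent of $Z$. Let $g$ be the density of $Z+J$, and put $\theta=-g'/g$. Define*

$$M(t)=t+\int re^{tr-r^2/2}\mu(dr),\qquad\Theta=M^{-1},\qquad V=\int r^2e^{-r^2/2}\mu(dr).$$

*For any $v\in\mathbb R$, put $\psi(r)=g(v-r)/g(v)$ and $D=v-M(0)$. Then:*

*(a) $K(r)=\ln\psi(r)+r^2/2$ is convex, with $K(0)=0$ and $K'(0)=\theta(v)$.*

*(b) $v=\theta(v)+\int r\psi(r)\,\mu(dr)$.*

*(c) $\Theta$ is increasing and 1-Lipschitz, and $\theta(y)\le\Theta(y)\le(y-M(0))/(1+V)$ for all $y$.*

*(d) $\psi'<0$ on $(D,\infty)$, and for $r\ge0$,*

$$\ln\psi(r)\le\frac{r(2D-r)}{2(1+V)},\qquad(r-2D_+)_+\,\psi(r)\le\sqrt{1+V}.$$

*If $D>0$, then also $(r-2D)_+\psi(r)\le(1+V)/(eD)$.*

**Proof.** Part (a) follows from

$$g(v-r)=e^{-r^2/2}\,\mathbb E\big[\varphi(v-J)e^{r(v-J)}\big].$$

Part (b) follows from $-g'(v)=\mathbb E[(v-J)\varphi(v-J)]$ and the Mecke formula.

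By (a), $\psi(r)\ge e^{\theta(v)r-r^2/2}$, so (b) gives $v\ge M(\theta(v))$. This holds for every $v$. Since $M$ is convex, with $M'\ge1$ and $M'(0)=1+V$, we obtain (c).

Finally, $(\ln\psi)'(r)=\theta(v-r)\le(D-r)/(1+V)$. This gives the first two assertions of (d). For $t=r-2D_+>0$, it follows that $\psi(r)\le e^{-t^2/(2(1+V))}$, and that $\psi(r)\le e^{-Dt/(1+V)}$ if $D>0$. Multiply by $t$ and maximize. □

### 3.1. An explicit sufficient condition

**Theorem 3.1.** *Suppose that $\alpha\le0.01$, that $\rho_i\le1/2$ for all $i$, and that*

$$\sum_{i=1}^n\lambda_i\,\mathbb E\big[(X_{i1}\wedge2\sigma)^2\big]\le\sigma^2/2. \tag{3.1}$$

*Then every optimal programme in $\mathcal C^2$, $\mathcal C^3$ or $\mathcal C$ consists of standard treaties, with $0<d_i<0.35\,\sigma$.*

**Proof.** Scale so that $\sigma=1$, and take an optimal programme. Then $V\le\int(r\wedge2)^2d\mu\le1/2$. Also, (2.3) holds for $\mu$ with the constant $3/2$.

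*Step 1: $D\ge2.3$.* Let $U$ be the centred sum of the retained claims, each capped at 2. Put $\ell(u)=\Phi(-2.3)+\varphi(2.3)u$. Since $\Phi$ is convex on the negative half-line,

$$\Phi(u-2.3)\ge\ell(u)\wedge\tfrac12\ge\ell(u)-\tfrac12\ell(u)^2.$$

Using $\Phi(-2.3)=0.01072\ldots$, $\varphi(2.3)=0.02832\ldots$ and $\mathbb EU^2\le1/2$, we get

$$\mathbb P(Z+U>2.3)\ge\Phi(-2.3)-\tfrac12\Phi(-2.3)^2-\tfrac14\varphi(2.3)^2>0.0104>\alpha.$$

Hence $v\ge2.3+\int(r\wedge2)\,d\mu\ge2.3+M(0)$.

*Step 2: an upper bound for $D$.* Let $\delta$ be the first root of $\psi=3/2$ in $(0,0.4]$, and let $\delta=0.4$ if there is none. Put

$$a=\frac{\ln(3/2)}\delta+\frac\delta2,\qquad\beta=\frac{e^{a\delta}-1}\delta=\frac{\frac32e^{\delta^2/2}-1}\delta.$$

Convexity gives $K(r)\le ar$ on $[0,\delta]$, and so $\theta(v)\le a$. By Lemma 3.1(b),

$$D-\theta(v)=\int r\big(\psi(r)-e^{-r^2/2}\big)\,d\mu.$$

For $r\le\delta$, the integrand is at most $r(e^{ar}-1)\le\beta r^2$. For $r>\delta$, write $r=r\wedge2D+(r-2D)_+$. Apply (2.3) to $(r\wedge2D)\mathbb I(r>\delta)$ and Lemma 3.1(d) to the remainder. This gives

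$$D-\theta(v)\le\int_{(0,\delta]}\beta r^2\,d\mu+\int_{(\delta,2]}r\big(\tfrac32-e^{-r^2/2}\big)\,d\mu+(3D+0.24)\,\mu(2,\infty).$$

The function $(\frac32-e^{-r^2/2})/r$ is decreasing, because $(1+r^2)e^{-r^2/2}<3/2$. Its value at $\delta$ is at most $\beta$. Also $3D+0.24\le4\times0.78D$ by Step 1. Therefore

$$D-\theta(v)\le\max\{\beta/2,\ 0.39D\}. \tag{3.2}$$

Since $\delta\le0.4$, we have $a\delta<0.486$ and $\beta\delta<0.625$. Thus

$$\delta D\le\max\{0.486+0.3125,\ 0.486/0.61\}<0.8,$$

and Step 1 gives $\delta<0.35$. In particular $\psi(\delta)=3/2$.

*Step 3: the shape of $\psi$.* Now $K(\delta)=a\delta$, so $\ln\psi(r)\ge ar-r^2/2$ for $r\ge\delta$. Hence $\psi>3/2$ on $(\delta,\,2\ln(3/2)/\delta)$. This interval contains $(\delta,D]$, because $2\ln(3/2)>0.81$.

Lemma 3.1(d) at $r=\delta$ gives $D\ge a$, and $\delta<0.35$ gives $\beta\delta<0.6$. By (3.2),

$$\theta(v)\ge\min\{a-0.3/\delta,\ 0.61D\}>\delta.$$

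Consequently $(\ln\psi)'(r)\ge\theta(v)-r>0$ on $[0,\delta]$. On $(D,\infty)$, $\psi$ has negative derivative and tends to zero. It therefore has a single excursion above every level in $(1,3/2]$, and Proposition 2.1 applies. □

**Remark 3.1.** Condition (3.1) says that claims capped at $2\sigma$ account for at most one third of the variance of the capped portfolio. It allows any number of lines and needs no moment beyond the first.

### 3.2. Portfolios below the critical frequency

Put

$$L=\ln(1/\alpha),\qquad h(k)=k\ln k-k+1.$$

We need one elementary estimate.

**Lemma 3.2.** *If $J$ is compound Poisson with claims in $[0,w]$, then $\mathbb P(J\ge\mathbb EJ-w)\ge1/16$.*

**Proof.** Let $U=J-\mathbb EJ$ and $s^2=\mathbb EU^2$. If $s\le w$, use Cantelli's inequality. Otherwise $\mathbb EU^4\le3s^4+w^2s^2\le4s^4$, so Hölder's inequality gives $\mathbb E|U|\ge s/2$. The claim follows from $\mathbb E|U|=2\mathbb EU_+\le2s\,\mathbb P(U>0)^{1/2}$. □

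**Theorem 3.2.** *Fix $1<k_-\le k_+$, $\varepsilon\in(0,1)$ and $A\ge0$. There is an $\alpha_0>0$, depending only on these four numbers, with the following property.*

*Let $\alpha\le\alpha_0$, and let $k_i\in[k_-,k_+]$ for all $i$. Suppose that for some $x_1,\dots,x_n\in[0,\infty]$,*

$$\sum_i\int_{(0,x_i]}x^2\,\nu_i(dx)\le A\sigma^2,\qquad\sum_ih(k_i)\,\nu_i(x_i,\infty)\le(1-\varepsilon)L. \tag{3.3}$$

*Then every optimal programme in $\mathcal C^2$, $\mathcal C^3$ or $\mathcal C$ consists of standard treaties. Moreover $0<d_i<\sigma$, and*

$$\frac{d_i}{\ln k_i}\le(1+\varepsilon)\frac{d_l}{\ln k_l}\qquad\text{for all lines }i,l. \tag{3.4}$$

Taking every $x_i=0$ reduces (3.3) to

$$\sum_i\lambda_ih(k_i)\le(1-\varepsilon)\ln(1/\alpha), \tag{3.5}$$

which involves neither $\sigma$ nor the claim distributions. The general form allows any number of further claims, provided their total variance is at most $A\sigma^2$.

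**Proof.** Scale so that $\sigma=1$, and take an optimal programme. The letters $C$ and $c$ denote positive constants that depend only on $(k_-,k_+,\varepsilon,A)$. We shall also choose an integer $j$ and a small $p\in(0,1)$ depending only on these four numbers. The constants $C$ and $c$ do not depend on $j$ or $p$. Finally, $L$ is taken sufficiently large.

Let $\delta=B/\sqrt L$, where $B\ge1$ is fixed with $h(k_+)A/B^2\le\varepsilon/4$. Choose $\eta\in(0,1]$ such that $h(k+\eta)\le(1+\varepsilon/4)h(k)$ on $[k_-,k_+]$. Since $R_i(x)\le x$, condition (3.3) and Markov's inequality give

$$\sum_ih(k_i+\eta)\,\mu_i(\delta,\infty)\le(1-\varepsilon/2)L,\qquad\int(r\wedge\delta)^2d\mu\le C,\qquad V\le CL. \tag{3.6}$$

We separate the largest retained claims. If $\mu$ has mass greater than $p$, choose $w>0$ with $\mu(w,\infty)\le p\le\mu[w,\infty)$. Then write $\mu_i=\mu_i'+\mu_i''$, with $\mu_i'$ carried by $(0,w]$, with $\mu_i''$ carried by $[w,\infty)$, and with $\sum_i\mu_i''$ of mass $p$. Otherwise set $w=0$, $\mu_i'=0$ and $\mu_i''=\mu_i$.

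Accordingly $S_f=Z+J'+J''$ in law, with independent summands. Put

$$y_0=\sum_i\int_{(0,\delta]}r\,d\mu_i',\qquad Y_i=\int_{(\delta,\infty)}r\,d\mu_i',\qquad Y=\sum_iY_i.$$

*Step 1: a lower bound for $v$.* We claim that

$$v\ge\sqrt{\varepsilon L/2}+y_0+\sum_i(k_i+\eta)Y_i+(j-1)w. \tag{3.7}$$

Let $\mathbb Q$ be the measure under which each intensity $\mu_i'$ is multiplied by $k_i+\eta$ on $(\delta,\infty)$. By Lemma 3.2, the event

$$E=\Big\{J'\ge y_0+\sum_i(k_i+\eta)Y_i-w\Big\}$$

satisfies $\mathbb Q(E)\ge1/16$. Under $\mathbb Q$, the variable $\ln(d\mathbb Q/d\mathbb P)$ has mean $\sum_ih(k_i+\eta)\mu_i'(\delta,\infty)$ and variance at most $CL$. By (3.6) and Chebyshev's inequality, it exceeds $(1-\varepsilon/2)L+C\sqrt L$ with $\mathbb Q$-probability at most $1/32$. Hence

$$\mathbb P(E)\ge\tfrac1{32}\,e^{-(1-\varepsilon/2)L-C\sqrt L}.$$

We also have

$$\mathbb P\big(Z>\sqrt{\varepsilon L/2}\big)\ge e^{-\varepsilon L/4-C\sqrt L},\qquad\mathbb P(J''\ge jw)\ge e^{-p}p^j/j!.$$

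For large $L$, the product of these three probabilities exceeds $e^{-L}=\alpha$. This proves (3.7).

*Step 2: an upper bound for $v$.* Let $a=K(\delta)/\delta$. By convexity, $\theta(v)\le a$, and $\psi(r)\le e^{a_+r}$ on $[0,\delta]$. Thus $\psi(r)-1\le2a_+r$ when $r\le\delta$ and $a_+r\le1$. If $a\delta>1$, the remaining range is controlled by (2.3):

$$\int_{(1/a,\delta]}r\psi\,d\mu\le k_+\int_{(1/a,\infty)}(r\wedge\delta)\,d\mu\le k_+a\int(r\wedge\delta)^2d\mu.$$

In all cases, $\int_{(0,\delta]}r(\psi-1)\,d\mu\le Ca_+$.

Next put $W=2D_++w$. Apply (2.3) to $(r\wedge W)\mathbb I(r>\delta)$, and use Lemma 3.1(d) to bound $(r-W)_+\psi(r)$. We obtain

$$\int_{(\delta,\infty)}r\psi\,d\mu\le\sum_ik_iY_i+k_+pW+p\sqrt{1+V}.$$

Since $\int_{(0,\delta]}r\,d\mu\le y_0+p\delta$, Lemma 3.1(b) now gives

$$v\le Ca_++y_0+\sum_ik_iY_i+Cp\,(D_++w+\sqrt L). \tag{3.8}$$

By (3.6), $M(0)\ge y_0-C\delta$. For small $p$, it follows from (3.8) that

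$$D_+\le C(a_++Y+w+\sqrt L).$$

Substitute this into (3.8) and compare with (3.7). For a constant $C_1$ independent of $j$ and $p$,

$$\sqrt{\varepsilon L/2}+\eta Y+(j-1)w\le C_1a_++C_1p\,(Y+w+\sqrt L).$$

Choose $j\ge C_1+2$, and require $C_1p\le\frac12\min\{\eta,\sqrt{\varepsilon/2}\}$. Then $Y\le Ca_+$, and

$$a\ge c\sqrt L,\qquad w\le a,\qquad D\le Ca. \tag{3.9}$$

*Step 3: retained claims are small, with rare exceptions.* By convexity, $\psi(r)\ge e^{ar-r^2/2}\ge e^{ar/2}$ on $[\delta,a]$. Put $\tau=\max\{\delta,\,2\ln(2k_+)/a\}$. Then $\tau\le C/\sqrt L<1$, and

$$\psi\ge2k_+\quad\text{on }[\tau,a]. \tag{3.10}$$

Since $w\le a$, we have $\mu(a,\infty)\le p$. Hence (2.3) yields

$$2k_+\,\mu(\tau,a]\le\int_{(\tau,\infty)}\psi\,d\mu\le k_+\big(\mu(\tau,a]+p\big).$$

It follows that

$$\mu(\tau,\infty)\le2p,\qquad\int_{(\tau,\infty)}\psi\,d\mu\le2k_+p. \tag{3.11}$$

*Step 4: comparison with the portfolio of small claims.* Let $\mu_0$ be the restriction of $\mu$ to $(0,\tau]$. Let $g_0,\theta_0,M_0,\Theta_0$ be the corresponding objects in Lemma 3.1, and put $q=e^{-\mu(\tau,\infty)}$.

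Clearly $g\ge qg_0$. The indicator that some claim exceeds $\tau$ is at most the number of such claims, so the Mecke formula gives

$$g(v)\le qg_0(v)+g(v)\int_{(\tau,\infty)}\psi\,d\mu.$$

Require $2k_+p\le1/2$. By (3.11),

$$\ln\psi(r)\ge\ln(1-2k_+p)+\int_0^r\theta_0(v-t)\,dt. \tag{3.12}$$

Fix $y\in[M(0),v]$ and put $t=\Theta_0(y)$. Since $M_0\le M$, we have $t\ge\Theta(y)\ge0$. Lemma 3.1(c) gives $g_0(y-r)/g_0(y)\le e^{tr}$ for $r\ge0$. Apply Lemma 3.1(b), and use $y=M_0(t)$ and $e^{r^2/2}-1\le r^2$ on $[0,1]$:

$$\theta_0(y)\ge y-\int re^{tr}d\mu_0\ge t-\int r^3e^{tr-r^2/2}d\mu_0.$$

Because $\tau\le C\delta$, (3.6) gives $\int r^2d\mu_0\le C$. The last integral is therefore at most

$$\int r^3d\mu_0+\tau^2\big(M_0(t)-M_0(0)\big)\le C\tau+\tau^2(D+2p)\le Ca/L.$$

Here we used $M(0)-M_0(0)\le2p$ and (3.9). Thus $\theta_0\ge\Theta-Ca/L$ on $[M(0),v]$.

Let $\vartheta=\Theta(v)$. By Lemma 3.1(c),

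$$\ln\psi(r)\le\vartheta r\qquad(r\ge0), \tag{3.13}$$

so $\vartheta\ge a-\delta/2$. The function $\Theta$ is increasing and 1-Lipschitz, and it vanishes at $M(0)$. Hence $D\ge\vartheta>\tau$, and $\Theta(v-t)\ge(\vartheta-t)_+$ for $0\le t\le D$. Now (3.12) gives

$$\ln\psi(r)\ge\ln(1-2k_+p)+\int_0^r(\vartheta-t)_+\,dt-\frac{Car}L\qquad(0\le r\le D). \tag{3.14}$$

*Step 5: the shape of $\psi$.* For $a\le r\le D$, the right side of (3.14) is at least

$$-\ln2+\tfrac12(a-\delta/2)^2-Ca^2/L,$$

which exceeds $\ln k_+$ for large $L$. Together with (3.10), this shows that $\psi>k_+$ on $[\tau,D]$. On $(D,\infty)$, $\psi$ has negative derivative and tends to zero.

At any root $r\in(0,\tau)$ of $\psi=k_i$,

$$(\ln\psi)'(r)=K'(r)-r\ge\frac{K(r)}r-r=\frac{\ln k_i}r-\frac r2>0.$$

There is therefore exactly one such root, $d_i$. So $\psi$ has a single excursion above $k_i$, and Proposition 2.1 applies.

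Finally, (3.13) and (3.14) at $r=d_i$ give

$$(1-C/L)\,\vartheta d_i+\ln(1-2k_+p)\le\ln k_i\le\vartheta d_i.$$

If $p$ was chosen small enough and $L$ is large, then $\ln k_i\le\vartheta d_i\le(1+\varepsilon)\ln k_i$ for every $i$. This proves (3.4). □

Since (3.5) does not involve $\sigma$, we can remove the normal loss. We use the following consequence of the portmanteau theorem:

$$Y_l\to Y\text{ in law},\quad\alpha_l\to\alpha\quad\Longrightarrow\quad\liminf_lVaR_{\alpha_l}(Y_l)\ge VaR_\alpha(Y). \tag{3.15}$$

**Corollary 3.1.** *Let $\sigma=0$, $k_i\in[k_-,k_+]$ and $\alpha<\alpha_0(k_-,k_+,\varepsilon/2,0)$, and assume (3.5). Then each of $\mathcal C^2$, $\mathcal C^3$ and $\mathcal C$ has an optimal programme consisting of standard treaties with zero deductibles.*

**Proof.** For small $\sigma>0$, put $\alpha_\sigma=\alpha+\mathbb P(\sigma Z>\sqrt\sigma)$. Adding $\sigma Z$ and replacing $\alpha$ by $\alpha_\sigma$ raises the objective of any programme by at most $\sqrt\sigma$. By Theorem 3.2, the modified problem has a standard optimizer with deductibles below $\sigma$. Let $\sigma\to0$ along a sequence on which the treaty parameters converge in $[0,\infty]$. By (3.15), the limiting programme is optimal for $\sigma=0$. □

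### 3.3. Portfolios above the critical frequency

**Theorem 3.3.** *Fix $k>1$ and $\varepsilon>0$, and consider one line with loading $k-1$. For all sufficiently small $\alpha$ and every $\lambda\ge(1+\varepsilon)L/h(k)$, there are a continuous claim distribution with bounded support and a $\sigma>0$ for which a treaty*

$$f^*(x)=x\wedge\gamma+(x-1)_+,\qquad0<\gamma<1,$$

*is strictly better than every treaty of the form (1.2) or (1.3). In this portfolio, no optimal treaty in $\mathcal C^2$, $\mathcal C^3$ or $\mathcal C$ is standard.*

**Proof.** By reducing $\varepsilon$, we may assume that $k'=k/(1+\varepsilon/2)>1$. Let $\Pi(u)$ denote a Poisson variable with mean $u$. Define $j$ and $u$ by

$$j+1=\lceil kL/h(k)\rceil,\qquad\mathbb P(\Pi(u)>j)=\alpha.$$

Chernoff's bound gives $\mathbb P\big(\Pi((j+1)/k)>j\big)\le\alpha$. Hence

$$ku\ge j+1. \tag{3.16}$$

For $u'=(1+\varepsilon/2)L/h(k)$, Stirling's formula gives $\mathbb P(\Pi(u')=j+1)=e^{-u'h(k')+o(L)}$. Since $h(y)/y$ is strictly increasing for $y>1$, the ratio $u'h(k')/L$ is a constant smaller than one. Thus $u<u'<\lambda$ for small $\alpha$.

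Put $\gamma=\alpha/(1+\lambda)$. Let $\nu$ consist of three uniform pieces:

- mass $\lambda-u$ on $(0,\gamma)$;
- mass $u-3\alpha$ on $(1,1+\gamma)$;
- mass $3\alpha$ on $(j+4,j+5)$.

First let $\sigma=0$. Up to a constant, the objective is

$$\Gamma(R)=VaR_\alpha(S_f)-k\int R\,d\nu.$$

The terms $o(1)$ below refer to $\alpha\to0$, and are uniform in $\lambda$ and in the treaty.

Under $f^*$ the retained loss is $(1-\gamma)\Pi(u)$. Hence

$$\Gamma(R^*)=(1-\gamma)(j-ku)=j-ku+o(1).$$

We show that every treaty of the form (1.2) or (1.3) satisfies

$$\Gamma(R)\ge j+1-ku-o(1). \tag{3.17}$$

Suppose that $b\le2$ in (1.2), or that $m\le2$ in (1.3). Then $R\ge j+2$ on the third piece. A claim from this piece occurs with probability $1-e^{-3\alpha}>\alpha$, so the VaR is at least $j+2$. Since $\int R\,d\nu\le u+o(1)$, (3.17) follows.

In the remaining cases $R(x)=x\wedge d$ on $[0,2]$. Put $r=d\wedge1$, so that $\int R\,d\nu\le ur+o(1)$. We claim that the VaR is at least $(j+1)r$. This is clear if $d=0$. If $d>0$, then $S_f\ge(j+1)r$ whenever more than $j$ claims exceed 1, an event of probability $\alpha$. The same inequality holds on a disjoint event of positive probability, on which there are only claims from the first piece and sufficiently many of them. This proves the claim. Thus

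$$\Gamma(R)\ge r(j+1-ku)-o(1),$$

and (3.17) follows from (3.16).

Fix $\alpha$ so small that $f^*$ beats all these treaties by at least $1/2$. To introduce the normal loss, replace $\nu$ by a measure $\nu^t$ in which a fraction $t$ of each of the last two pieces is moved to the first. The total mass is still $\lambda$.

Since $\mathbb P(\Pi((1-t)u)>j)<\alpha$, there is a $\sigma_t\in(0,t)$ for which the retained loss under $f^*$ has VaR at most $(1-\gamma)j+t$. Suppose that along some sequence $t\to0$, a treaty of the form (1.2) or (1.3) were at least as good as $f^*$. Pass to a subsequence on which its form is fixed and its parameters converge in $[0,\infty]$. By (3.15), the limiting treaty would be at least as good as $f^*$ when $\sigma=0$, a contradiction. So $(\nu^t,\sigma_t)$ has the required property for small $t$. □

**Remark 3.2.** Theorems 3.2 and 3.3 identify the threshold (1.4), including its constant. Asymptotically, it is the frequency at which the VaR of the claim count equals $(1+\rho)\lambda$. Above it, a layer that is hit often enough costs less to retain than to cede, and such a layer can lie between two ceded ones.

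## 4. OPTIMAL REINSURANCE FOR LARGE PORTFOLIOS

The claim distribution in Theorem 3.3 depends on the frequency. We now keep the claim distributions fixed and let the portfolio grow. Fix $n$, the loadings and $\alpha<1/2$, and put $z=\Phi^{-1}(1-\alpha)$. Let $\nu_i=t\nu_i^0$ and $\sigma=\sigma_t$, where $t\to\infty$.

**Assumption 4.1.** *Every $F_i$ has finite variance. In addition, either*

*(a) $\liminf\sigma_t^2/t>0$, or*

*(b) $\liminf\sigma_t>0$ and some $F_i$ has a non-zero absolutely continuous component.*

Case (a) includes the compound Poisson model perturbed by a Brownian motion. In case (b) the normal loss may be a vanishing part of the portfolio. Let

$$s^2=\sigma_t^2+\sum_i\int x^2\,d\nu_i$$

be the variance before reinsurance. Constants in this section may depend on all the fixed data.

**Lemma 4.1.** *Under Assumption 4.1, the function $r\mapsto\psi(sr)$ and its derivative converge to $e^{zr-r^2/2}$ and its derivative. The convergence is uniform in $r\in\mathbb R$ and over all optimal programmes in the four classes.*

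**Proof.** Take any sequence of optimal programmes with $t\to\infty$. By Chebyshev's inequality, $|VaR_\alpha(S_f)-\mathbb ES_f|\le s/\sqrt\alpha$ for every programme. Comparison with no reinsurance gives

$$\sum_i\rho_i\int f_i\,d\nu_i\le2s/\sqrt\alpha. \tag{4.1}$$

For every $y>0$, we have $x^2-R_i(x)^2\le2yf_i(x)+x^2\mathbb I(x>y)$. Letting $t\to\infty$ and then $y\to\infty$ shows that $\operatorname{Var}(S_f)/s^2\to1$.

Let $\chi$ be the characteristic function of $(S_f-\mathbb ES_f)/s$. The error in the quadratic expansion of its exponent is at most

$$\sum_i\int\Big(\frac{\xi x}s\Big)^2\min\Big\{1,\frac{|\xi|x}s\Big\}\,d\nu_i,$$

which tends to zero. Hence $\chi(\xi)\to e^{-\xi^2/2}$. We strengthen this to

$$\int(1+|\xi|)\,\big|\chi(\xi)-e^{-\xi^2/2}\big|\,d\xi\to0. \tag{4.2}$$

On a subsequence where $\sigma_t^2/t$ is bounded away from zero, $|\chi(\xi)|\le e^{-c\xi^2}$, and dominated convergence suffices. It remains to treat case (b) with $\sigma_t^2\le t$, when $s^2$ is of order $t$.

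Choose a non-zero absolutely continuous measure $\nu^*\le\nu_i^0$ with bounded support. Then $\int(1-\cos\omega x)\,d\nu^*\ge c(\omega^2\wedge1)$. By (4.1),

$$\int(1-\cos\omega f_i)\,d\nu^*\le Ct^{-1/2}(\omega^2\wedge|\omega|).$$

Since $1-\cos\omega R_i\ge\frac12(1-\cos\omega x)-(1-\cos\omega f_i)$, for large $t$ we get

$$\int(1-\cos\omega R_i)\,d\nu_i\ge ct\,(\omega^2\wedge1)\qquad(|\omega|\le t^{1/4}).$$

For larger $|\omega|$ we use the normal factor $e^{-\sigma_t^2\omega^2/2}$. Together these bounds give $|\chi(\xi)|\le e^{-c\xi^2}$ for $|\xi|\le s$, and $|\chi(\xi)|\le e^{-c\sqrt t-c\xi^2/s^2}$ for $|\xi|>s$. This proves (4.2).

By Fourier inversion, the density of $(S_f-\mathbb ES_f)/s$ and its derivative converge uniformly to $\varphi$ and $\varphi'$. In particular $(v-\mathbb ES_f)/s\to z$. The lemma follows because $\varphi(z-r)/\varphi(z)=e^{zr-r^2/2}$. □

**Theorem 4.1.** *Under Assumption 4.1, the following hold for all sufficiently large $t$, every optimal programme in $\mathcal C^1$, $\mathcal C^2$, $\mathcal C^3$ or $\mathcal C$, and every line $i$.*

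*(i) If $2\ln k_i>z^2$, then $f_i=0$ almost everywhere.*

*(ii) If $2\ln k_i<z^2$, then $f_i$ is standard. In $\mathcal C^2$, $\mathcal C^3$ and $\mathcal C$, as $t\to\infty$,*

$$\frac{d_i}s\to\delta_i:=z-\sqrt{z^2-2\ln k_i}. \tag{4.3}$$

*In $\mathcal C^3$ and $\mathcal C$, the ratio $m_i/s$ converges to the unique $m>\delta_i$ satisfying*

$$\Phi(z-\delta_i)-\Phi(z-m)=k_i\,\varphi(z)\,(m-\delta_i). \tag{4.4}$$

*(iii) If $2\ln k_i<z^2$ and $\mathcal D=\mathcal C^2$, then $f_i(x)=(x-d_i)_+$ almost everywhere if and only if the mean excess function $\mathbb E[X_{i1}-x\mid X_{i1}>x]$ is bounded on $\{x\ge0:F_i(x)<1\}$.*

**Proof.** The function $e^{zr-r^2/2}$ has maximum $e^{z^2/2}$ and vanishes at infinity. It crosses each level in $(1,e^{z^2/2})$ at exactly two points, both positive, with non-zero derivative. Lemma 4.1 and Proposition 2.1 now give (i) and (ii). Equation (4.4) is the limit of $H_i(m_i)=H_i(d_i)$ after division by $s$.

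For (iii) we omit the index $i$. Suppose that the mean excess function is unbounded and that $R(x)=x\wedge d$ almost everywhere. Replace $R$ by $R+(x-b)_+$, with $b$ large. The distribution function of $S_f$ changes by at most $\nu(b,\infty)$, so the VaR rises by at most $2\nu(b,\infty)/g(v)$. The premium falls by

$$k\,\nu(b,\infty)\,\mathbb E[X-b\mid X>b],$$

which is greater for suitable large $b$. This contradicts optimality.

Conversely, suppose that the mean excess function is bounded by $\kappa$. Then $\pi(x)=\mathbb E(X-x)_+$ satisfies $\pi\le-\kappa\pi'$ almost everywhere, and so

$$\pi(x+y)\le e^{-y/\kappa}\pi(x)\qquad(x,y\ge0). \tag{4.5}$$

Assume that the optimal layer ends at a point $b$ with $F(b)<1$, and put $Y=(X-b)_+$. Condition (2.2) with $\tilde R(x)=x\wedge d$ reads

$$\mathbb E\big[(k-\psi(d+Y))\,Y\big]\ge0.$$

By Lemma 4.1, $\psi(d+y)-k\ge cy/s$ for $0\le y\le cs$. Hence

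$$\frac cs\,\mathbb E[Y^2;\,Y\le cs]\le k\,\mathbb E[Y;\,Y>cs]\le\frac k{cs}\,\mathbb E[Y^2;\,Y>cs],$$

so that $\mathbb EY^2\le C\,\mathbb E[Y^2;\,Y>cs]$. On the other hand, integrating (4.5) over $x\ge b$ gives

$$\mathbb E[Y^2;\,Y>cs]\le4\,\mathbb E(Y-cs/2)_+^2\le4e^{-cs/(2\kappa)}\,\mathbb EY^2.$$

The constants do not depend on $b$, and $0<\mathbb EY^2<\infty$. For large $s$ this is a contradiction. □

**Remark 4.1.** For a single loss, the optimal layer of Chi and Tan (2011) ends at $VaR_\alpha(X)$ whatever the tail. In the setting of Theorem 4.1(iii), the tail decides. The cover is unlimited for exponential and gamma claims, and it is limited for lognormal and finite-variance Pareto claims. If every line has $2\ln k_i<z^2$ and a bounded mean excess function, the minima over $\mathcal C^1$ and $\mathcal C^2$ coincide for large $t$.

**Remark 4.2.** If one fixes unlimited excess-of-loss cover and replaces the retained loss by a normal variable before optimizing, the first-order condition gives $d_i/s\to\rho_i/z$. This agrees with (4.3) only to first order in $\rho_i$. For $\alpha=0.005$ and $\rho_i=0.5$, the two values are about $0.194$ and $0.163$. The difference persists because a claim near the deductible is itself of order $s$.

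## 5. CONCLUDING REMARKS

When reinsurance acts claim by claim, the optimal treaty is governed by the set on which the aggregate density exceeds $1+\rho_i$ times its value at the VaR. Under the conditions of Theorems 3.1 and 3.2, optimality forces the part of this set below the VaR to be a single interval. The layer and the truncated treaty are then exact solutions, and the problem reduces to at most two parameters per line. Theorem 3.3 shows that the frequency bound (3.5) is asymptotically the best possible without further assumptions on the claim distribution or on $\sigma$.

The results have limits. The level $\alpha_0$ in Theorem 3.2 and the portfolio size in Theorem 4.1 are not computed, so only Theorem 3.1 gives a numerical criterion. The convex class $\mathcal C^1$ is treated only for large portfolios, and we do not claim that optimal programmes are unique. The proofs use independent Poisson lines, a normal uninsured loss and expected value premiums.
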